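# The wavelet variation of a general self-similar process: a lower bound and a Rudin–Shapiro example

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the wavelet statistic $V_N(a)$ of Bardet and Tudor can converge for an arbitrary $H$-self-similar process with stationary increments, $0<H<1$. The wavelet is square integrable and compactly supported, with Sobolev regularity above $1/2-H$ when $H\le 1/2$. For each nonzero such process with a finite fourth moment we prove that $\mathbb E|V_N(a)|^p\ge c/N$ for $1\le p\le2$ and large $N$. For $p=2$ this order is attained for every $H$ and every such wavelet. If the wavelet has at least two vanishing moments, it is attained for all $1<p\le 2$ by a process built from the Rudin–Shapiro signs. For that process $V_N(a)=O(N^{-1}\log^4N)$ almost surely. If moreover $H>1/2$, the wavelet is smooth and the scales are suitably chosen, the wavelet estimator of $H$ converges in probability faster than $N^{-1/2}$.

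## 1. Introduction

A process $X$ is $H$-self-similar if $(X_{ct})_t$ and $(c^HX_t)_t$ have the same law for each $c>0$. For $0<H<1$, let $\mathcal S_H$ be the class of real measurable $H$-self-similar processes $(X_t)_{t\in\mathbb R}$ with stationary increments and $\mathbb EX_1^2=1$. Its best known members are the fractional Brownian motion (fBm) and, for $H>1/2$, the Rosenblatt process. All its members have the same covariance.

By a *wavelet* we mean a real, nonzero, compactly supported $\psi\in L^2(\mathbb R)$ with $\int\psi=0$. We write $Q\geq1$ for its number of vanishing moments. Following Bardet and Tudor [4], for $a>0$ and $N_a=[N/a]-1$ we put

$$d(a,i)=\sqrt a\int\psi(x)X_{a(x+i)}\,dx,\qquad V_N(a)=\frac1{N_a}\sum_{i=1}^{N_a}\Big(\frac{d^2(a,i)}{\mathbb Ed^2(a,i)}-1\Big).$$

The size of $V_N$ at a few scales governs the error of the wavelet estimator of $H$. Our regularity assumption, in terms of the Sobolev spaces $\mathbb H^s$, is

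$$\psi\in\mathbb H^s(\mathbb R)\quad\text{for some }s\in[0,1]\text{ with }s>\tfrac12-H.\tag{R}$$

It is automatic when $H>1/2$. It holds for all $H$ when $\psi$ is $C^1$ or is the Haar wavelet.

Three normalizations of $V_N(a)$ appear in [4]. For the fBm it is $\sqrt{N_a}$ if $Q\ge2$ or $H<3/4$ (see also [3]), and $N_a^{2-2H}$ if $Q=1$ and $H>3/4$. For the Rosenblatt process it is $N_a^{1-H}$ whatever $Q$ is. Related rates are known for Hermite processes [18, 7], Hermite polynomials of Gaussian sequences [8] and filtered generalized Hermite processes [1]. Gaussian limits are recovered in [2, 15] by keeping a sparse set of increments or coefficients. Each of these works treats a particular model, and none has a normalization larger than the square root of the number of terms.

We study whether the square root is a true barrier in $\mathcal S_H$. This is not clear in advance, since the partial sums of a stationary sequence may be bounded. *It turns out to be a barrier in mean square, but not in probability.*

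Under (R) and a fourth moment assumption, Theorem 1 shows that $\liminf N_a\mathbb E|V_N(a)|^p>0$ for $1\le p\le2$ and for each process of the class. The same holds for every nontrivial linear combination of $V_N(a),\dots,V_N(\ell a)$. No chaos expansion, mixing or ergodicity is assumed.

Theorem 2 gives, for each $H$, a process attaining this order for all $1<p\le2$ and all wavelets with (R) and $Q\ge2$. For this process $V_N(a)$ is almost surely of order at most $1/N$, up to logarithms. Theorem 3 gives, for $H>1/2$, a process with $\mathbb EV_N^2(a)=O(1/N_a)$ even when $Q=1$. So the loss at $H>3/4$ found in [4] is not forced by the covariance. We know of no earlier lower bound valid on the whole class, and of no earlier example with a normalization beyond $\sqrt{N_a}$ for compactly supported wavelets.

The lower bound comes from aliasing: we show that the spectral density of the squared wavelet transform cannot vanish at all nonzero multiples of $2\pi$. The role of these frequencies is known for horocycle maps, where representation theory is also the tool [9]. Our Lemma 3 is a version of the "single big jump" along a subsequence for heavy tails [11].

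Self-similar processes with uncorrelated increments were built from substitutions by Kamae [14]; see also Kahane [13]. The Rudin–Shapiro system is known to have both a Lebesgue and a discrete spectral part [16]. In our example the process uses the first and its square uses the second. The process of Theorem 3 combines the signed cascades of [6] with the Poisson geometry of [5]. Correlations of the same kind are computed in [12].

Some limits should be stated. The constant in Theorem 1 depends on the process, and the theorem concerns $V_N$, not arbitrary estimators. For $p=1$ our bounds differ by a factor $\log^2N$. The process of Theorem 2 involves a random scale that translations do not move, and we do not know whether an ergodic example exists.

Section 2 collects the tools and Section 3 proves the lower bound. Sections 4 and 5 construct the two examples. Section 6 treats the estimation of $H$ from a discrete sample.

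## 2. Preliminaries

We write $\hat\phi(\lambda)=\int\phi(t)e^{\mathrm i\lambda t}dt$, and $\check f$ for the inverse transform. The letters $c,C$ denote positive constants that may change from line to line. Put $W_t=\int\psi(x)X_{t+x}dx$ and $W=W_0$. By self-similarity, the sequence $(a^{-H-1/2}d(a,i))_i$ has the law of $(W_i)_i$. For a finite measure $\vartheta$ with total mass zero and a first moment,

$$\mathbb E\Big|\int X\,d\vartheta\Big|^2=c_H\int|\hat\vartheta(\lambda)|^2|\lambda|^{-2H-1}d\lambda.\tag{1}$$

In particular $\mathbb EW^2>0$.

### 2.1. Basic tools on translations and dilations

We work on the space of locally square integrable paths modulo constants. The maps $x\mapsto x(b+\cdot)$ and $x\mapsto a^{-H}x(a\,\cdot)$ preserve the law of $X$. Composition with them defines operators $T_b$ and $D_a$ on complex random variables. They are multiplicative, they are strongly continuous isometries of $L^p(\Omega)$ for $p<\infty$, and $D_aT_b=T_{ab}D_a$. Let $\mathcal I$ be the $\sigma$-field of translation invariant events. The operators $D_a$ commute with $\mathbb E(\cdot\,|\mathcal I)$.

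We use the classical description of the unitary representations of the affine group [10, Section 6.7]. It is the Stone–von Neumann theorem applied to the logarithm of the generator of $(T_b)$. There are a Hilbert space $\mathcal K$ and a linear map $\mathcal F:L^2(\Omega)\to L^2((0,\infty);\mathcal K)$ with the following properties. It is unitary on the positive frequency subspace of $(T_b)$, it vanishes on the orthogonal complement, and

$$\mathcal F(T_bY)(\omega)=e^{\mathrm ib\omega}\mathcal FY(\omega),\qquad\mathcal F(D_aY)(\omega)=a^{1/2}\mathcal FY(a\omega).\tag{2}$$

Suppose that $a\mapsto D_aY$ has a derivative $Y'$ in $L^2(\Omega)$ at $a=1$. Then $u(t)=e^{t/2}\mathcal FY(e^t)$ belongs to $\mathbb H^1(\mathbb R;\mathcal K)$. Hence $\mathcal FY$ is continuous and

$$\omega\|\mathcal FY(\omega)\|^2\le\|Y\|_2\|Y'\|_2,\qquad\|u(t)-u(t')\|\le\|Y'\|_2|t-t'|^{1/2}.\tag{3}$$

If $\mathbb E(Z|\mathcal I)=0$, the spectral measure of $D_\omega Z$ has no atom at $0$ and concentrates near $0$ as $\omega\to\infty$. So $D_\omega Z\to0$ weakly. Consequently, for all $Y,Z\in L^2(\Omega)$,

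$$\mathbb E[Y\,D_\omega Z]-\mathbb E\big[\mathbb E(Y|\mathcal I)\,D_\omega\mathbb E(Z|\mathcal I)\big]\longrightarrow0\qquad(\omega\to\infty).\tag{4}$$

### 2.2. Products of band-limited coefficients

Here and in Section 3 we assume $\mathbb EW^4<\infty$. For $f\in\mathcal D=C_c^\infty(\mathbb R\setminus\{0\})$ let $X[f]=\int\check f(t)X_t\,dt$. Then

$$T_bX[f]=X[e^{\mathrm ib\,\cdot}f],\qquad D_aX[f]=a^{-H}X[f(a\,\cdot)].$$

Fix a smooth even $\rho$ supported in $\{1/2\le|\lambda|\le2\}$ such that the functions $\rho_j=\rho(2^{-j}\cdot)$, $j\in\mathbb Z$, sum to $1$ off the origin. Fix $\rho^*\in\mathcal D$ equal to $1$ near the support of $\rho$, and let $\rho_j^*=\rho^*(2^{-j}\cdot)$. Put

$$\nu_0(f)=\|X[f]\|_4,\qquad\nu_1(f)=\nu_0(f)+\nu_0(\lambda f'),\qquad\mathcal B_\omega(f,g)=\mathcal F\big(X[f]X[g]\big)(\omega).$$

**Lemma 1.** *Let $f,g\in\mathcal D$ and $\omega>0$.*

1. *$\nu_0(f)<\infty$. If $\operatorname{supp}f\subset\operatorname{supp}\rho_j$, then $\nu_0(f)\le C2^{-jH}\|\check f\|_1$.*
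2. *$\mathcal B_\omega(f,g)$ is continuous in $\omega$, and $\|\mathcal B_\omega(f,g)\|\le C\omega^{-1/2}(\nu_0(f)\nu_1(f))^{1/2}\nu_1(g)$.*
3. *For every Schwartz function $h$, $\mathcal B_\omega(hf,g)=\mathcal B_\omega(f,h(\omega-\cdot)g)$. In particular $\mathcal B_\omega(f,g)$ depends only on the values of $g$ near $\omega-\operatorname{supp}f$.*

**Proof:** For $h\in\mathcal D$ we have $X[h\,\hat\psi(a\,\cdot)]=a^H\int\check h(b)T_bD_aW\,db\in L^4$. The zeros of $\hat\psi$ are isolated, so every $f\in\mathcal D$ is a finite sum of functions $h\,\hat\psi(a\,\cdot)$. Thus $\nu_0(f)<\infty$. If $f=f\rho_j^*$, then $X[f]=\int\check f(b)T_bX[\rho_j^*]\,db$, and $\nu_0(\rho_j^*)=2^{-jH}\nu_0(\rho^*)$. This proves the first point.

It follows that $f\mapsto X[f]$ is continuous from $\mathcal D$ to $L^4$. So $D_aX[f]$ has the derivative $X[\lambda f'-Hf]$ in $L^4$ at $a=1$. The second point now follows from (3) and Hölder's inequality.

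By (2), $\mathcal B_\omega(e^{\mathrm ib\,\cdot}f,g)=\mathcal B_\omega(f,e^{\mathrm ib(\omega-\cdot)}g)$. Integrating against $\check h(b)\,db$ gives the third point. For its last assertion, take $h=1$ on $\operatorname{supp}f$ and $h=0$ outside a small neighborhood. ∎

## 3. The case of a general self-similar process

Throughout this section $\psi$ satisfies (R).

### 3.1. An expansion of the squared coefficient

Define

$$P_\omega(\lambda)=\hat\psi(\lambda)\hat\psi(\omega-\lambda),\qquad\|P\|_{(\omega)}=\big\|\big(1+\min(|\lambda|,|\omega-\lambda|)\big)^sP\big\|_{L^2(d\lambda)}.$$

By (R), $\|P_\omega\|_{(\omega)}$ is bounded in $\omega$. Let $\kappa_J=\sum_{|j|\le J}\rho_j$, and fix $\chi\in\mathcal D$ equal to $1$ on $[1/2,2]$.

**Proposition 1.** *The function $\mathcal FW^2$ is continuous on $[4,\infty)$. With $\delta=\min(1-H,\,H+s-\frac12)>0$, for all $J\ge1$ and $\omega\ge2^{J+3}$,*

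$$\big\|\mathcal FW^2(\omega)-2\mathcal B_\omega\big(P_\omega\kappa_J,\chi(\cdot/\omega)\big)\big\|\le C2^{-\delta J}\omega^{-H-1/2}\|P_\omega\|_{(\omega)}.$$

**Proof:** By Lemma 1 and $\int\psi=0$, we have $\nu_0(\hat\psi\rho_j)\le C2^{-jH}\min(1,2^j)$. So $\sum_jX[\hat\psi\rho_j]$ converges absolutely in $L^4$, and by (1) its sum is $W$. Therefore $\mathcal FW^2=\sum_{j,k}b_{jk}$ in $L^2$, where $b_{jk}(\omega)=\mathcal B_\omega(\hat\psi\rho_j,\hat\psi\rho_k)=b_{kj}(\omega)$. By Lemma 1,

$$b_{jk}(\omega)=\mathcal B_\omega(f_{jk},\rho_k^*),\qquad f_{jk}=P_\omega\,\rho_j\,\rho_k(\omega-\cdot).$$

Let $j\le k$ and $\omega\ge4$. Then $f_{jk}=0$ unless $2^{k+2}\ge\omega$, so we may assume $k\ge0$.

If $\psi$ is supported in an interval of length $L$, then $P_\omega$ is the Fourier transform of a function supported in $[-L,L]$. So $P_\omega=P_\omega*\theta$ for a fixed Schwartz function $\theta$. The weights in $\|\cdot\|_{(\omega)}$ at two points $\lambda,\lambda'$ differ by a factor at most $(1+|\lambda-\lambda'|)^s$. Hence, for $r\le2$,

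$$\|P_\omega^{(r)}\|_{(\omega)}+\|P_\omega^{(r)}\|_\infty\le C\|P_\omega\|_{(\omega)}.$$

Suppose $j\ge0$. Both $|\lambda|$ and $|\omega-\lambda|$ are at least $2^{j-1}$ on the support of $f_{jk}$. Thus $\|f_{jk}\|_{\mathbb H^2}\le C2^{-js}\|P_\omega\|_{(\omega)}$. Since $\|\check f\|_1\le C\|f\|_{\mathbb H^1}$, Lemma 1 gives

$$\nu_0(f_{jk})\le C2^{-j(H+s)}\|P_\omega\|_{(\omega)},\qquad\nu_1(f_{jk})\le C2^{j(1-H-s)}\|P_\omega\|_{(\omega)}.$$

Suppose $j<0$. As $P_\omega(0)=0$, the $C^2$ norm of $f_{jk}(2^j\cdot)$ is at most $C2^j\|P_\omega\|_{(\omega)}$. The norm $\|\check f\|_1$ is invariant under dilations of $f$, so $\nu_1(f_{jk})\le C2^{j(1-H)}\|P_\omega\|_{(\omega)}$.

Since $\nu_1(\rho_k^*)=C2^{-kH}$, in both cases we obtain

$$\|b_{jk}(\omega)\|\le C2^{-\delta|j|}\,2^{-kH}\mathbf 1_{\{2^{k+2}\ge\omega\}}\,\omega^{-1/2}\|P_\omega\|_{(\omega)}.$$

The double series therefore converges uniformly on $[4,\infty)$, which gives the continuity. The pairs with $|\min(j,k)|>J$ contribute at most the stated error.

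If $|j|\le J$ and $\omega\ge2^{J+3}$, only finitely many $k$ occur, and all of them exceed $J$. By Lemma 1 we may then replace $\rho_k^*$ by $\chi(\cdot/\omega)$. Summing the $f_{jk}$ gives the main term. ∎

### 3.2. Asymptotic behavior of the main term

**Lemma 2.** *Let $P\not\equiv0$ be an entire function. There is $c>0$ such that, for every large enough $J$,*

$$\liminf_{\omega\to\infty}\ \omega^{H+1/2}\big\|\mathcal B_\omega\big(P\kappa_J,\chi(\cdot/\omega)\big)\big\|\ge c.$$

**Proof:** Put $f=P\kappa_J$ and $Y_\omega=X[\chi]\,D_\omega X[f]$. By (2), the quantity to be bounded is $\|\mathcal FY_\omega(1)\|$. For fixed $J$, the norms $\|Y_\omega\|_2$ and $\|Y_\omega'\|_2$ are bounded in $\omega$. By (3), the functions $\mathcal FY_\omega$ are bounded and equicontinuous on $[1,2]$. So it suffices to find $c>0$ such that, for all large $J$ and all $\eta\in C_c^\infty((1,3/2))$,

$$\liminf_{\omega\to\infty}\int|\eta|^2\|\mathcal FY_\omega\|^2\ge c\|\eta\|_2^2.\tag{5}$$

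The integral in (5) equals $\|\int\check\eta(b)T_bY_\omega\,db\|_2^2$. We have $T_bY_\omega=T_bX[\chi]\,D_\omega T_{b/\omega}X[f]$, and $T_{b/\omega}X[f]\to X[f]$ in $L^4$. By dominated convergence the integral is $\mathbb E\big[|X[\eta]|^2D_\omega|X[f]|^2\big]+o(1)$.

Conditionally on $\mathcal I$, the process still has stationary increments and finite variance. So there is a symmetric random measure $\mu$ on $\mathbb R\setminus\{0\}$ with $\mathbb E(|X[h]|^2\,|\,\mathcal I)=\mu(|h|^2)$ for $h\in\mathcal D$. Its mean is $c_H|\lambda|^{-2H-1}d\lambda$, and for $\varphi\geq0$,

$$D_v\mu(\varphi)=v^{-2H}\mu(\varphi(v\,\cdot)).\tag{6}$$

By (4), the integral in (5) is $I_\omega+o(1)$, where $I_\omega=\mathbb E[\mu(|\eta|^2)\,D_\omega\mu(|f|^2)]$.

Choose $r>0$ such that $P$ has no zero in $(0,r]$. Let

$$E=\{\mu\ne0\},\qquad E_M=\{\mu([r/M,r/2])>1/M\},\qquad Z=\mu([3/4,1]).$$

By (6), $\mathbb P(\mu((0,x])>0)$ does not depend on $x$, so it equals $\mathbb P(E)$. Hence $\mathbb P(E\setminus E_M)\to0$. The event $E$ is dilation invariant, $Z$ vanishes outside $E$, and $0<\mathbb EZ<\infty$. We can therefore fix $M$ such that $\mathbb E[Z\,D_\omega\mathbf 1_{E_M}]\ge\mathbb EZ/2$ for all $\omega$.

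Let $J$ be so large that $\kappa_J=1$ on $[r/M,r]$. For $v\in[1,2]$, (6) gives

$$D_v\mu(|f|^2)\ge c_1\mathbf 1_{E_M},\qquad c_1=\frac1{4M}\inf_{[r/M,r]}|P|^2>0.$$

It also gives $\int_1^2D_v\mu(|\eta|^2)\,dv\ge\frac14\|\eta\|_2^2Z$. Apply $D_v$ inside the expectation defining $I_\omega$ and average over $v$:

$$I_\omega=\int_1^2\mathbb E\big[D_v\mu(|\eta|^2)\;D_\omega D_v\mu(|f|^2)\big]dv\ge\frac{c_1\,\mathbb EZ}{8}\,\|\eta\|_2^2.$$

This proves (5). ∎

### 3.3. Choice of the frequencies

For a smooth wavelet, $\hat\psi$ may decay very fast and very irregularly. We need frequencies at which the main term of Proposition 1 nevertheless dominates the error.

**Lemma 3.** *Let $\ell\ge1$ be an integer. There are $\omega_n\in2\pi(1+\ell\mathbb N)$ tending to infinity and numbers $c_n\ne0$ such that $\|P_{\omega_n}/c_n\|_{(\omega_n)}$ is bounded and $P_{\omega_n}/c_n$ converges, locally uniformly in $\mathbb C$, to an entire function $P\not\equiv0$.*

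**Proof:** We first find arbitrarily large $y$ with $\hat\psi(y)\ne0$ such that

$$|P_\omega(\lambda)|\le C|\hat\psi(y)|\big(|\hat\psi(\lambda)|+(1+|\lambda|)^{-2}\big)\qquad\text{for all }\omega\ge y,\ \lambda\le\omega/2.\tag{7}$$

The function $|\hat\psi|$ is even and tends to $0$. Let $m(x)=\sup_{u\ge x}|\hat\psi(u)|>0$.

Suppose that $m(x)\le8m(2x)$ for arbitrarily large $x$. Take $y\ge2x$ with $|\hat\psi(y)|=m(2x)$. In (7) we have $\omega-\lambda\ge x$, so $|\hat\psi(\omega-\lambda)|\le8|\hat\psi(y)|$, as required.

Otherwise $m(x)=O(x^{-3})$. For a small $\varepsilon>0$, the function $g(x)=\varepsilon(1+x)^2|\hat\psi(x)|$, $x\ge0$, is at most $1/2$ and tends to $0$. Put $\bar g(x)=\sup_{u\ge x}g(u)$ and $\gamma(x)=\bar g(x)^{1/x}$. The function $\gamma$ is continuous, smaller than $1$, and tends to $0$ at $0^+$. Moreover $\limsup_{x\to\infty}\gamma(x)=1$. Indeed, otherwise $\hat\psi$ would decay exponentially, and $\psi$ would be real analytic with compact support, hence zero.

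So there are arbitrarily large $x$ such that $\gamma\le\gamma(x)$ on $(0,x]$. For such $x$, we have $\bar g(u)\bar g(x-u)\le\gamma(x)^x=\bar g(x)$ for $0\le u\le x$. By monotonicity of $\bar g$, it follows that $g(u)g(v)\le\bar g(x)$ whenever $u+v\ge x$. Take $y\ge x$ with $g(y)=\bar g(x)$, and use $u=|\lambda|$, $v=\omega-\lambda\ge y/2$. This gives $|P_\omega(\lambda)|\le4\varepsilon^{-1}|\hat\psi(y)|(1+|\lambda|)^{-2}$, and (7) holds again.

By (7), (R) and the symmetry $P_\omega(\lambda)=P_\omega(\omega-\lambda)$, we have $\|P_\omega\|_{(\omega)}\le C|\hat\psi(y)|$ for $\omega\ge y$. Take a sequence $y_n\to\infty$ of such points, put $c_n=\hat\psi(y_n)$, and choose $\omega_n\in[y_n,y_n+2\pi\ell]$ in the required progression.

The functions $P_{y_n}/c_n$ are Fourier transforms of a bounded sequence in $L^2([-L,L])$, so they are locally bounded in $\mathbb C$. Hence the entire functions

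$$R_n(z)=\frac{\hat\psi(y_n-z)}{c_n}=\frac{P_{y_n}(z)}{c_n\hat\psi(z)}$$

are uniformly bounded on each circle avoiding the zeros of $\hat\psi$, and therefore inside it. Also $R_n(0)=1$. Along a subsequence, $R_n\to R\not\equiv0$ locally uniformly and $\omega_n-y_n\to t_0$. Then $P_{\omega_n}(z)/c_n\to\hat\psi(z)R(z-t_0)$, which is not identically zero. ∎

**Proposition 2.** *For every integer $\ell\ge1$ there is $\omega_*\in2\pi(1+\ell\mathbb N)$ with $\mathcal FW^2(\omega_*)\ne0$.*

**Proof:** Take $\omega_n,c_n,P$ from Lemma 3. For fixed $J$, $(P_{\omega_n}/c_n-P)\kappa_J\to0$ in $\mathcal D$, while $\nu_1(\chi(\cdot/\omega))=C\omega^{-H}$. Lemma 1, Lemma 2 and Proposition 1 give, for all large $J$,

$$\liminf_n\ \omega_n^{H+1/2}|c_n|^{-1}\|\mathcal FW^2(\omega_n)\|\ge2c-C2^{-\delta J}.$$

Neither constant depends on $J$, so the right-hand side is positive for $J$ large. ∎

### 3.4. A lower bound satisfied by $(V_N(ra))_{1\le r\le\ell}$

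**Theorem 1.** *Let $0<H<1$, let $\psi$ be a wavelet satisfying (R), and let $X\in\mathcal S_H$ satisfy $\mathbb EW^4<\infty$ (for instance $\mathbb EX_1^4<\infty$). For all $a>0$, $p\in[1,2]$ and $w\in\mathbb R^\ell\setminus\{0\}$,*

$$\liminf_{N\to\infty}\ N_a\,\mathbb E\Big|\sum_{r=1}^\ell w_rV_N(ra)\Big|^p>0.$$

*For $\ell=1$ and $p=2$ the moment assumption can be dropped.*

**Proof:** The last assertion holds because $\mathbb EW^4=\infty$ implies $\mathbb EV_N^2(a)=\infty$.

We may assume $w_\ell\ne0$ and, by self-similarity, $a=1$ with $N$ real. Let $\mathcal V_N$ be the linear combination and $e_n(x)=n^{-1}\sum_{i=1}^ne^{\mathrm iix}$. Since $d^2(r,i)/\mathbb Ed^2(r,i)=T_{ri}D_rW^2/\mathbb EW^2$,

$$\mathcal F\mathcal V_N(\omega)=\frac1{\mathbb EW^2}\sum_{r=1}^\ell w_r\,e_{N_r}(r\omega)\,r^{1/2}\mathcal FW^2(r\omega).\tag{8}$$

Take $\omega_*$ from Proposition 2 and put $\omega_0=\omega_*/\ell$. For $r<\ell$ we have $r\omega_0\notin2\pi\mathbb Z$. Choose a small interval $I$ centered at $\omega_0$ on which $e_{N_r}(r\omega)=O(1/N)$ for all $r<\ell$, and on which $\ell\omega\in2\pi\mathbb Z$ only at $\omega_0$.

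We now build a bounded test variable. For a probability density $\phi\in C_c^\infty((0,\infty))$ and $Z_0\in L^2(\Omega)$, let $Z_1=\int\phi(v)D_vZ_0\,dv$. By (2), $\mathcal FZ_1$ is continuous and $\mathcal FZ_1(\omega_0)$ depends continuously on $Z_0$. If $Z_0=D_\ell W^2$ and $\phi$ is concentrated near $1$, then

$$\beta:=\langle\mathcal FW^2(\omega_*),\mathcal FZ_1(\omega_0)\rangle\ne0.$$

By density, $\beta\ne0$ also for some bounded $Z_0$, which we fix. Take $\eta\in C_c^\infty(I)$ with $\eta(\omega_0)=1$, and put

$$Z=\int\check\eta(b)T_bZ_1\,db,\qquad\bar Z_N=\frac1{N_\ell}\sum_{i=1}^{N_\ell}T_{\ell i}Z.$$

The variables $\bar Z_N$ are uniformly bounded, their spectrum lies in $I$, and $\mathcal F\bar Z_N(\omega)=e_{N_\ell}(\ell\omega)\eta(\omega)\mathcal FZ_1(\omega)$. Since $n|e_n|^2$ is the Fejér kernel, $\|\bar Z_N\|_2^2=O(1/N)$. Hence $\|\bar Z_N\|_{p'}=O(N^{-1/p'})$ for the conjugate exponent $p'\in[2,\infty]$.

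In the scalar product $\langle\mathcal V_N,\bar Z_N\rangle$, the terms $r<\ell$ of (8) contribute $O(N^{-3/2})$. Fejér's theorem applied to the term $r=\ell$ gives

$$N\langle\mathcal V_N,\bar Z_N\rangle\longrightarrow\frac{2\pi\,w_\ell\,\ell^{1/2}\beta}{\mathbb EW^2}\ne0.$$

By Hölder's inequality, $\|\mathcal V_N\|_p\ge cN^{-1+1/p'}=cN^{-1/p}$ for large $N$. ∎

**Remark 1.** Compact support cannot simply be dropped. Let $\lambda_j=2^{j+\Theta}$ with $\Theta$ uniform on $[0,1)$, and let $\phi_j$ be independent uniform phases. For a suitable $c$, the process

$$X_t=c\sum_{j\in\mathbb Z}\lambda_j^{-H}\big(\cos(\lambda_jt+\phi_j)-\cos\phi_j\big)$$

belongs to $\mathcal S_H$. Take a real even Schwartz function $\psi$ such that $\hat\psi^2|\lambda|^{-2H}$ generates a dyadic partition of unity and is supported in $\{1/2\le|\lambda|\le2\}$. Then $W_t^2-\mathbb EW^2$ is a sum of boundedly many sinusoids, with bounded amplitudes and frequencies in $[1/2,4]$. Hence $|V_N(a)|\le C/N_a$.

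**Remark 2.** Under (R), $N_aV_N(a)$ never tends to $0$ in probability. Its successive differences have the law of $W^2/\mathbb EW^2-1$, and Theorem 1 shows that this variable is not almost surely zero. The next section reaches this last limit up to logarithms.

## 4. The Rudin–Shapiro case

### 4.1. Construction of the process

Let $U=2^\Theta$ with $\Theta$ uniform on $[0,1)$, and let $(\beta_j)_{j\in\mathbb Z}$ be independent fair bits, independent of $U$. The *cells of level $m$* are the intervals

$$U\Big(2^mk-\sum_{j<m}2^j\beta_j+[0,2^m)\Big),\qquad k\in\mathbb Z.$$

This is the usual random dyadic grid. Given $U$, the level $m$ grid is shifted uniformly over its period, and the law of the whole grid is translation invariant. Unconditionally, the law of the family of all cells is also dilation invariant. Almost surely every bounded set lies in some cell.

A cell $K$ has a left half $K^-$ and a right half $K^+$. Its *type* $\tau(K)$ is $0$ if it is a left half and $1$ if it is a right half. We give the cells signs by the Rudin–Shapiro rule

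$$\epsilon(K^-)=\epsilon(K),\qquad\epsilon(K^+)=(-1)^{\tau(K)}\epsilon(K).$$

There are two solutions, opposite to each other, and we choose one with a fair coin. Let $v_0=\sqrt2\cos(\pi/8)$ and $v_1=\sqrt2\sin(\pi/8)$. Then $v_0^2+v_1^2=2$ and $v_0+(-1)^\tau v_1=\sqrt2\,v_\tau$. So the set function

$$\xi(K)=\epsilon(K)\,v_{\tau(K)}|K|^{1/2}$$

is additive.

A bounded interval is, up to its endpoints, a disjoint union of cells with at most two of each level. Thus $\xi$ gives the increments of a process $B$ with $B_0=0$ and $|B_t-B_u|\le C|t-u|^{1/2}$, where $C$ is deterministic. The process $B$ is $1/2$-self-similar with stationary increments. We regard $\xi=dB$ as a random distribution and write $\xi_K=\mathbf 1_K\,dB$. Up to the sign $\epsilon(K)$ and a translation, $\xi_K$ depends only on the length and the type of $K$.

For a test function $g$ put

$$A_K(t)=\xi_K(g(\cdot-t)),\qquad\Gamma_m=\sum_{K\text{ of level }m}A_K^2,\qquad f_m=\Gamma_m-\Gamma_{m-1}=2\sum_{K\text{ of level }m}A_{K^-}A_{K^+}.$$

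The signs cancel in $A_K^2$. So, given $U$, $\Gamma_m$ and $f_m$ are fixed $2^{m+1}U$-periodic functions shifted uniformly over their period. Moreover $\epsilon(K^-)\epsilon(K^+)=(-1)^{\tau(K)}$, and consecutive cells have opposite types. Hence

$$f_m(t+2^mU)=-f_m(t),\qquad\text{and }\ \mathbb E(\Gamma_m(0)\,|\,U)\text{ does not depend on }m.\tag{9}$$

**Lemma 4.** *For every cell $K$, $\|\hat\xi_K\|_\infty^2\le2|K|$. For every real $g\in C_c^\infty(\mathbb R)$, $\mathbb E(\xi(g)^2\,|\,U)=\|g\|_2^2$.*

**Proof:** The first assertion is the classical argument of Shapiro and Rudin [17]. Spread the mass of each level $j$ cell uniformly over that cell. Let $\varphi_0,\varphi_1$ be the Fourier transforms of the resulting measures on a cell $[0,h)$ of sign $+$ and of type $0$ or $1$. At the next level they become $\varphi_0\pm e^{\mathrm i\lambda h}\varphi_1$. So the inequality $|\varphi_0|^2+|\varphi_1|^2\le2h$, which holds at level $j$, holds at all higher levels. Now let $j\to-\infty$.

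For the second assertion, $\Gamma_m(0)\to\xi(g)^2$ boundedly as $m\to\infty$. As $m\to-\infty$, we have $\xi_K(g)=g(x_K)\xi(K)+O(|K|^{3/2})$ for $x_K\in K$. The types alternate and $v_0^2+v_1^2=2$, so $\Gamma_m(0)\to\|g\|_2^2$ boundedly. We conclude by (9). ∎

Thus $\xi$ extends to an isometry from $L^2(\mathbb R)$ into $L^2(\Omega)$, and the conditional identity extends with it. For the right normalizing constant $c$, a measurable version of

$$X_t=c\,\xi\big((t-\cdot)_+^{H-1/2}-(-\,\cdot)_+^{H-1/2}\big)\tag{10}$$

belongs to $\mathcal S_H$.

### 4.2. Periodic expansion of the wavelet variation

Let $\psi$ satisfy (R) and $Q\ge2$. For the process (10), $W_t=\xi(g(\cdot-t))$ with

$$g(u)=c\int\psi(x)(x-u)_+^{H-1/2}dx.$$

We use this $g$ from now on. Since $|\hat g(\lambda)|=C|\hat\psi(\lambda)||\lambda|^{-H-1/2}$, (R) gives $g\in\mathbb H^\sigma$ for some $\sigma\in(1,2]$. By Taylor's formula and $Q\ge2$, we can write $g=g_0+g_1$. Here $g_0\in\mathbb H^\sigma$ has compact support, and $g_1$ is smooth with $|g_1^{(r)}(u)|\le C_r(1+|u|)^{H-5/2-r}$. By Lemma 4, the functions $A_K$ are defined pathwise.

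Fix $\zeta\in C_c^\infty((-1,1))$ with $\sum_{n\in\mathbb Z}\zeta(\cdot-n)=1$.

**Lemma 5.** *There is a deterministic $C$ such that, for all cells $K$ of level at least $0$ and all $n\in\mathbb Z$,*

$$\|\zeta(\cdot-n)A_K\|_{\mathbb H^\sigma}\le C(1+\operatorname{dist}(n,K))^{H-2}.$$

**Proof:** Near $n$, the contribution of $g_0$ comes from boundedly many level $0$ cells, and from none if $\operatorname{dist}(n,K)$ is large. By Lemma 4, each of them contributes a function of $\mathbb H^\sigma$ norm at most $C\|g_0\|_{\mathbb H^\sigma}$.

Let $B^K$ be a primitive of $\xi_K$. The $r$-th derivative of the contribution of $g_1$ is $\pm\int g_1^{(r+1)}(u-t)(B_u^K-B_t^K)\,du$. The increment is at most $C|u-t|^{1/2}$, and it vanishes if $|u-t|<\operatorname{dist}(t,K)$. For $r\le2$ the integral is therefore at most $C(1+\operatorname{dist}(t,K))^{H-2}$. ∎

Since $H-2<-1$, the series $\sum_{K\text{ of level }m}|A_K(t)|$ is bounded by a constant for $m\ge0$. Truncating and mollifying $g$ shows that $\sum_KA_K(t)=W_t$ almost surely. In particular $W$ is bounded, and (9) holds for this $g$ and $m\geq1$.

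The distance from $t$ to the level $m$ grid points tends to infinity almost surely. Hence $\Gamma_m(t)\to W_t^2$ boundedly. By (9) and Lemma 4, the mean of $\Gamma_0$ over a period is $\|g\|_2^2=\mathbb EW^2$. Redefining $f_0=\Gamma_0-\mathbb EW^2$, we obtain, almost surely for each $t$,

$$W_t^2-\mathbb EW^2=\sum_{m\ge0}f_m(t),\tag{11}$$

where each $f_m$ has mean zero over its period.

**Lemma 6.** *For $m\ge0$ we have $f_m(t)=\sum_{k\ne0}c_{m,k}\exp(\mathrm i\pi kt/(2^mU))$, with*

$$|c_{m,k}|\le\gamma_{m,k}:=C2^{-m}(1+2^{-m}|k|)^{-\sigma}$$

*for a deterministic constant $C$.*

**Proof:** Let $K$ have level $m\ge1$ and midpoint $x_K$. One of its halves is at distance at least $|n-x_K|$ from $n$. Since $\mathbb H^\sigma$ is an algebra, Lemma 5 gives

$$\|\zeta(\cdot-n)A_{K^-}A_{K^+}\|_{\mathbb H^\sigma}\le C(1+|n-x_K|)^{H-2}.$$

These bounds are summable in $n$. A function $h$ supported in an interval of length $2$ satisfies $|\hat h(\lambda)|\le C(1+|\lambda|)^{-\sigma}\|h\|_{\mathbb H^\sigma}$. So the Fourier transform of $A_{K^-}A_{K^+}$ is at most $C(1+|\lambda|)^{-\sigma}$. The same holds for $A_K^2$ at level $0$.

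Finally, $f_m$ (or $\Gamma_0$) is the $2^{m+1}U$-periodization of a sum of two such functions, up to a factor $2$. This gives the bound on its Fourier coefficients. ∎

### 4.3. Asymptotic behavior of $V_N(a)$

**Theorem 2.** *Let $0<H<1$ and let $X$ be the process (10). For every wavelet satisfying (R) with $Q\ge2$, the variable $W$ is bounded, and the following hold for every $a>0$.*

1. *For $1<p\le2$, $\ \mathbb E|V_N(a)|^p\le C_p/N_a$. By Theorem 1 this is the exact order.*
2. *For $N_a\ge2$, $\ \mathbb E|V_N(a)|\le C(\log N_a)^2/N_a$.*
3. *For every $\varepsilon>0$, almost surely $V_N(a)=O\big(N^{-1}(\log N)^{3+\varepsilon}\big)$.*

*The constants in the first two points do not depend on $a$.*

**Proof:** By self-similarity it suffices to study $S_n=\sum_{i=1}^n(W_i^2-\mathbb EW^2)$. By (11), $S_n=\sum_mS_{m,n}$ with $S_{m,n}=\sum_{i=1}^nf_m(i)$. Put

$$\Delta_n(x)=\min\Big(n,\ \Big|\sin\frac{\pi x}{2U}\Big|^{-1}\Big).$$

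Summing geometric series in Lemma 6 gives

$$\max_{n'\le n}|S_{m,n'}|\le M_{m,n}:=\sum_{k\ne0}\gamma_{m,k}\,\Delta_n(2^{-m}|k|).$$

For $0<x\le1$ we have $\Delta_n(x)\le\min(n,2/x)$. For $x>1$, the fractional part of $x/(2U)$ has a density bounded uniformly in $x$, so $\mathbb P(\Delta_n(x)>t)\le C/t$. Thus, for $x>1$ and $n\ge2$,

$$\|\Delta_n(x)\|_1\le C\log n,\qquad\|\Delta_n(x)\|_q\le C_qn^{1-1/q}\quad(q>1).$$

We bound the terms $|k|\le2^m$ by comparison with $\int_0^1\min(n,2/x)\,dx$. For the others we use $\sum_k\gamma_{m,k}\le C$, which holds because $\sigma>1$. Uniformly in $m$, this gives

$$\|M_{m,n}\|_1\le C\log n,\qquad\|M_{m,n}\|_q\le C_qn^{1-1/q}\quad(q>1).\tag{12}$$

Given $U$, the shift of $f_m$ is uniform over a period. Parseval's identity and the same splitting give, for $n\geq1$,

$$\mathbb ES_{m,n}^2\le\sum_{k\ne0}\gamma_{m,k}^2\,\mathbb E\Delta_n^2(2^{-m}|k|)\le Cn2^{-m}.\tag{13}$$

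Let $1<q<p\le2$, and define $\theta\in(0,1]$ by $1/p=(1-\theta)/q+\theta/2$. By (12), (13) and Hölder's inequality, $\|S_{m,n}\|_p\le Cn^{1-1/p}2^{-m\theta/2}$. Summing over $m$ proves the first point.

Next, (13) with $n=1$ and stationarity give $\mathbb E|f_m(i)|\le C2^{-m/2}$. We use this for $m>3\log_2n$, and (12) for the other levels:

$$\mathbb E\max_{n'\le n}|S_{n'}|\le C(\log n)^2.$$

This proves the second point. The third follows from Markov's inequality and the Borel–Cantelli lemma along $n=2^j$. ∎

## 5. The case of a single vanishing moment

For $Q=1$ and $H\geq3/4$, the fBm does not attain the bound of Theorem 1. Another process does.

**Theorem 3.** *For $1/2<H<1$ there is $X\in\mathcal S_H$ with $\mathbb EX_1^4<\infty$ such that, for every wavelet and every $a>0$, $\ \mathbb EV_N^2(a)\le C/N_a$.*

**Proof:** Let $\alpha=2-2H\in(0,1)$. Consider a Poisson process of intervals $[x,x+r)$ with intensity $\frac\alpha4r^{-2}dx\,dr$. The endpoints of the intervals longer than $\varepsilon$ form a locally finite set.

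Let $\varsigma_1$ be the right-continuous $\pm1$-valued function that changes sign at the endpoints of the intervals longer than $1$, with $\varsigma_1(0)$ an independent fair sign. For $\varepsilon<1$, let $n_\varepsilon(t)$ count the intervals containing $t$ whose length is in $(\varepsilon,1]$. Put

$$\varsigma_\varepsilon(t)=\varsigma_1(t)(-1)^{n_\varepsilon(t)},\qquad\xi_\varepsilon=(e/\varepsilon)^{\alpha/2}\varsigma_\varepsilon.$$

Then $\varsigma_\varepsilon$ changes sign at the endpoints of the intervals longer than $\varepsilon$, and its global sign is fair and independent of the intervals. So it is stationary, and $\varsigma_\varepsilon(a\,\cdot)$ has the law of $\varsigma_{\varepsilon/a}$. A Poisson variable $n$ of mean $\Lambda$ satisfies $\mathbb E(-1)^n=e^{-2\Lambda}$. It follows that $\xi_\varepsilon(t)$ is a martingale as $\varepsilon\downarrow0$.

The intervals longer than $\varepsilon$ that contain exactly one of two points at distance $u$ have intensity $\frac\alpha2\int_\varepsilon^\infty\min(r,u)r^{-2}dr$. Hence

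$$\mathbb E\xi_\varepsilon(t)\xi_\varepsilon(t+u)=[u]^{-\alpha},\qquad[u]=\begin{cases}u,&u\ge\varepsilon,\\ \varepsilon e^{u/\varepsilon-1},&0\le u<\varepsilon.\end{cases}$$

Let $t_1<t_2<t_3<t_4$ and $t_{jk}=t_k-t_j$. The indicator that an interval contains an odd number of these points equals

$$\sum_{j<k}(-1)^{k-j+1}\mathbf 1\{\text{the interval contains exactly one of }t_j,t_k\},$$

as one checks on the possible blocks of consecutive points. Therefore

$$\mathbb E\prod_{j=1}^4\xi_\varepsilon(t_j)=\Big(\frac{[t_{13}][t_{24}]}{[t_{12}][t_{23}][t_{34}][t_{14}]}\Big)^\alpha\ \xrightarrow[\varepsilon\to0]{}\ \Big(\frac1{t_{12}t_{34}}+\frac1{t_{14}t_{23}}\Big)^\alpha.\tag{14}$$

Here we used $t_{13}t_{24}=t_{12}t_{34}+t_{14}t_{23}$.

Since $[u]$ is comparable to $\max(u,\varepsilon)$, we also have $[t_{13}][t_{24}]\le C([t_{12}][t_{34}]+[t_{14}][t_{23}])$. So the left side of (14) is at most $C\big((t_{12}t_{34})^{-\alpha}+(t_{14}t_{23})^{-\alpha}\big)$, which is locally integrable. For bounded compactly supported $\phi$, the martingale $\int\phi\,\xi_\varepsilon$ thus converges in $L^4$ to a limit $\xi(\phi)$. Its second and fourth moments are given by the limiting kernels.

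After normalization, $X_t=c\lim_\varepsilon\int_0^t\xi_\varepsilon$ belongs to $\mathcal S_H$, because $1-\alpha/2=H$. We have $W_k=c\,\xi(\Psi(\cdot-k))$, where $\Psi(u)=\int_u^\infty\psi$ is bounded with compact support.

Let $k$ be large, with $t_1,t_2\in\operatorname{supp}\Psi$ and $t_3,t_4\in k+\operatorname{supp}\Psi$. By concavity,

$$0\le\Big(\frac1{t_{12}t_{34}}+\frac1{t_{14}t_{23}}\Big)^\alpha-(t_{12}t_{34})^{-\alpha}\le\alpha\,\frac{(t_{12}t_{34})^{1-\alpha}}{t_{14}t_{23}}\le\frac C{k^2}.$$

So $\operatorname{Cov}(W_0^2,W_k^2)=O(k^{-2})$, which is summable. ∎

**Corollary 1.** *Let $0<H<1$, $a>0$, and let $\psi$ be a wavelet satisfying (R). Then $\liminf_NN_a\mathbb EV_N^2(a)>0$ for every $X\in\mathcal S_H$, and $\limsup_NN_a\mathbb EV_N^2(a)<\infty$ for some $X\in\mathcal S_H$.*

**Proof:** The first part is Theorem 1. For the second, use Theorem 3 if $H>1/2$. If $H\le1/2$, use the fBm, for which $\operatorname{Cov}(W_0^2,W_k^2)=2\operatorname{Cov}(W_0,W_k)^2=O(k^{4H-4})$. ∎

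## 6. Application to the estimation of $H$

Suppose that $X_1,\dots,X_N$ are observed and that $\psi$ is supported in $[0,1]$. For an integer scale $a$, the coefficients are approximated in [4] by

$$e(a,i)=a^{-1/2}\sum_{k=1}^NX_k\,\psi(k/a-i).$$

Let $\widehat V_N(a)$ be $V_N(a)$ with $e^2(a,i)$ in the numerators. For a fixed $\ell\ge2$, the estimator $\widehat H_N$ of [4] is defined by taking $2\widehat H_N+1$ to be the least squares slope of $\log\big(N_{ra_N}^{-1}\sum_ie^2(ra_N,i)\big)$ against $\log r$, for $1\le r\le\ell$.

**Proposition 3.** *Let $X$ be the process (10). Let $\psi$ be a $C^\infty$ wavelet supported in $[0,1]$ with $Q\ge2$, and let $a_N=[N^b]$ with $0<b<1$. Then*

$$\widehat H_N-H=O_{\mathbb P}\big(N^{b-1}\log^2N+N^{-b(H+1/2)}\big).$$

*In particular, if $H>1/2$ and $1/(2H+1)<b<1/2$, then $\sqrt N(\widehat H_N-H)\to0$ in probability.*

**Proof:** Let $a=ra_N$ and $\vartheta=a^{-1}\sum_k\psi(k/a)\delta_{k/a}-\psi(x)dx$. The variable $a^{-H-1/2}(e(a,i)-d(a,i))$ has the law of

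$$\hat\vartheta(0)X_i+\int(X_{i+x}-X_i)\,\vartheta(dx).$$

By Poisson's formula, $\hat\vartheta(\lambda)=\sum_{j\ne0}\hat\psi(\lambda+2\pi ja)$. On $[-\pi a,\pi a]$, both $\hat\vartheta$ and its derivative are $O(a^{-q})$ for every $q$. In particular the term $\hat\vartheta(0)X_i$ is negligible, uniformly in $i\le N$.

On every interval of length $2\pi a$, the $L^2$ norm of $\hat\vartheta$ is bounded by a constant. By (1), the second term has variance

$$c_H\int|\hat\vartheta(\lambda)-\hat\vartheta(0)|^2|\lambda|^{-2H-1}d\lambda=O(a^{-2H-1}).$$

The Cauchy–Schwarz inequality now gives $\mathbb E|\widehat V_N(a)-V_N(a)|\le Ca^{-H-1/2}$. By the second point of Theorem 2,

$$\mathbb E|\widehat V_N(a)|\le C\big(aN^{-1}\log^2N+a^{-H-1/2}\big).$$

Finally, $\widehat H_N-H$ is a fixed linear combination of the variables $\log(1+\widehat V_N(ra_N))$, and the result follows. ∎

**Remark 3.** The choice $b=2/(2H+3)$ gives an error $O_{\mathbb P}(N^{-(2H+1)/(2H+3)}\log^2N)$. For the same estimator, the rates proved in [4] are close to $N^{-1/4}$ for the fBm and to $N^{-(1-H)/2}$ for the Rosenblatt process. We do not claim that the exponent in Proposition 3 is optimal.
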